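# Decoding Hidden Markov Models Online in $n^{2-2^{-O(\log^* n)}}$ Time per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of the Viterbi algorithm is the $(\max,+)$-product of a fixed $n\times n$ matrix with a vector that becomes known only when the step begins. Cairo, Farina and Rizzi showed that preprocessing the matrix saves a logarithmic factor. The best published saving is $2^{\Omega(\sqrt{\log n})}$, even for Boolean matrices. We give a randomized algorithm that, after $O(n^{2+\delta})$ deterministic preprocessing, computes each product exactly with high probability in expected time $n^{2-\gamma}$, where $\gamma=2^{-O(\log^* n)}$. The entries may be arbitrary reals. Every time-homogeneous Hidden Markov Model can therefore be decoded at this cost per observation, with no lookahead. The exponent $\gamma$ is not a constant, but it eventually exceeds the reciprocal of every fixed iterate of the logarithm. The main tool is a data structure that multiplies a thin binary matrix with a single vector in little more time than is needed to write the result.

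## 1 Introduction

A Hidden Markov Model (HMM) is a Markov chain whose states are seen only through the symbols they emit. Recovering the states from the symbols is a basic task in coding, speech recognition and sequence analysis. We consider time-homogeneous models, in which the same transition matrix governs every step.

**Maximum *a posteriori* decoding (MAPD).** Given a model with $n$ states and $m$ observed symbols, the MAPD problem asks for a most probable state path. The algorithm of Viterbi (1967) spends $\Theta(n^2)$ time per symbol. Cairo, Farina and Rizzi (2016) treated this work as an *online* $(\max,+)$ matrix-vector product and reduced it to $O(n^2/\log n)$ after polynomial preprocessing. They asked for larger savings, and they obtained a polynomial saving only at the price of exponential preprocessing.

Backurs and Tzamos (2017) reached $n^2/2^{\Omega(\sqrt{\log n})}$ amortized time, building on the Boolean algorithm of Larsen and Williams (2017). To our knowledge no better bound has been published, even in the Boolean case. For that case, Henzinger et al. (2015) conjectured that no polynomial saving is possible.

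The offline picture has changed recently. The $(\max,+)$-product of two matrices can be computed in truly subcubic time (Alman and Vassilevska Williams 2026), and dense nondeterministic automata can be simulated polynomially faster when the input string is given in advance (Jin 2026). These algorithms process many vectors together. A decoder that must update its scores before the next symbol arrives has only one vector, and it cannot afford even to read the matrix.

**Approach.** We reduce the problem to multiplying a fixed $N\times D$ matrix over $\mathbb F_2$ with a vector, where $N$ is much larger than $D$. A lookup table does this at constant cost per row when $D=O(\log N)$, as in the Four Russians method (Arlazarov et al. 1970). Two ideas take us to $D=N^{2^{-O(\log^*N)}}$.

The first idea trades length for degree. We superpose the $D$ input bits in a few polynomials. Each polynomial gives an estimate of every bit, contaminated by all the other bits. Taking the majority of $h$ estimates cancels the low-order contamination. What remains is supported on monomials with atypical exponents, so the typical exponents can carry the rows of the matrix. This turns linear forms on a vector of length $D$ into $h$-linear forms on vectors of length $D^{O(1/h)}$. However, it requires $D^{\Theta(\log h)}$ rows to be processed together, which is too many when $h$ is large.

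The second idea removes this obstacle. We show that $\log_3h$ different vectors can share the *same* variables, at geometrically separated scales. An error is detected at the largest scale at which it occurs. A form in $a$ vectors can then be transformed with $h$ as large as $3^a$, using a number of rows polynomial in the size of the form. The number of vectors grows as a tower, and $O(\log^*D)$ rounds make the input short enough for a table.

Several ingredients come from earlier work. The handling of real numbers combines the trick of Fredman (1976), the slabs of Matoušek (1991), and random pivots in the manner of Chan, Vassilevska Williams and Xu (2022). Lemma 3 adapts the "shy hashing" identity of Bringmann and Gorbachev (2026). Our use of majority is a relative of modulus amplification (Beigel and Tarui 1994). Confining unwanted terms to a negligible space of polynomials is in the spirit of Babai et al. (2003) and of Croot, Lev and Pach (2017).

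**Contributions.** (i) We multiply a preprocessed $N\times D$ binary matrix with a vector in deterministic time $O(ND^{1/20})$ whenever $N\ge D^{2^{O(\log^*D)}}$ (Theorem 1). (ii) We solve online real $(\max,+)$-multiplication in time $n^{2-2^{-O(\log^*n)}}$ per vector (Theorem 2). (iii) We decode every time-homogeneous HMM online at this cost per observation, up to a factor logarithmic in the length of the sequence (Theorem 3).

We do not obtain a truly subquadratic bound. The constants are also far too large for practical use, so we report no experiments.

## 2 Preliminaries

### Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb R_*=\mathbb R\cup\{-\infty\}$. Logarithms are binary unless written $\ln$, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$. For variables $y=(y_1,\dots,y_k)$ and $e\in\mathbb Z^k$, we put $y^e=\prod_l y_l^{e_l}$. For an integer $U$, we put $y^{U}=(y_1^U,\dots,y_k^U)$.

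Real numbers are only added, subtracted and compared. All other computation takes place on a word RAM whose words can address the data structure. In Theorem 2, words have $O(\log n)$ bits.

### Hidden Markov Models and the Viterbi algorithm

A time-homogeneous HMM has states $[n]$, initial probabilities $\pi_i$, transition probabilities $t_j(i)$ from $j$ to $i$, and emission probabilities $e_i(o)$. Given observations $o_1,o_2,\dots$, let $v_s[i]$ be the largest joint log-probability of $o_1,\dots,o_s$ and a path ending in state $i$. Then $v_1[i]=\log\pi_i+\log e_i(o_1)$, and
$$v_s[i]=\log e_i(o_s)+\max_j\{\log t_j(i)+v_{s-1}[j]\}.\tag{1}$$
We assume that the logarithms of the parameters are given. Once the maximizing indices are stored, a most probable path can be traced back in $O(m+n)$ time.

### Two greedy constructions

Part (a) of the next lemma is a design in the sense of Nisan and Wigderson (1994). Part (b) is a universal set (Kleitman and Spencer 1973).

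**Lemma 1.**

(a) *Let $1\le\rho\le\ell$ and $K\le(\rho A/(\mathrm e\ell))^\rho$. In time $O(A^\ell K\ell)$ one can find $K$ subsets of $[A\ell]$, each of size $\ell$, any two of which share fewer than $\rho$ elements.*

(b) *Let $s\le u$. In time $2^{O(u)}$ one can find $\Pi\subseteq\{0,1\}^u$ with $|\Pi|\le2^{s+1}u$ such that every assignment of bits to at most $s$ positions extends to a member of $\Pi$.*

*Proof.* (a) Identify a word in $[A]^\ell$ with its graph, a subset of $[\ell]\times[A]$. A word agrees in at least $\rho$ positions with at most $\binom\ell\rho A^{\ell-\rho}\le A^\ell/K$ words. A greedy scan therefore finds $K$ suitable words.

(b) There are at most $3^u$ partial assignments. By averaging, some string extends at least a $2^{-s}$ fraction of those not yet covered. After $2^{s+1}u$ greedy choices, at most $3^u\mathrm e^{-2u}<1$ remain. ∎

## 3 Online matrix-vector multiplication problem

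**Problem 1 (online real $(\max,+)$-multiplication).** Preprocess $\mathbf A\in\mathbb R_*^{n\times n}$. Then, given $\mathbf b\in\mathbb R_*^n$, return for each row $i$ the value $\max_j\{\mathbf A[i,j]+\mathbf b[j]\}$ and a column attaining it.

The following is the observation of Cairo, Farina and Rizzi (2016, Lemma 1).

**Lemma 2.** *Each observation of a time-homogeneous HMM can be processed with one query of Problem 1 and $O(n)$ further time. The matrix depends only on the model.*

*Proof.* Take $\mathbf A[i,j]=\log t_j(i)$ and $\mathbf b=v_{s-1}$ in (1). ∎

## 4 From multiplication to thin binary products

**Problem 2 (online thin binary product).** Preprocess an $N\times D$ matrix over $\mathbb F_2$, where $D\ge2$. Then return its product with any given vector.

Call a nondecreasing integer function $E\ge1$ *admissible* if Problem 2 has a deterministic solution with preprocessing time $O(ND^{E(D)})$ and query time $O(ND^{1/20}+D^{E(D)})$. Section 5 shows that some $E(D)=2^{O(\log^*D)}$ is admissible.

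Throughout this section, fix an admissible function and abbreviate $E=E(n)$. Let $t\ge2$ be a power of two with $t^{290E^2}\le n$, and set
$$S=t^2,\qquad D=t^6,\qquad B=t^{10E}.$$
Since $S^2D=t^{10}$, admissibility gives the following fact.

> $(*)$ Any $N\ge B$ linear forms in at most $S^2D$ variables can be preprocessed in time $O(NB)$ and then evaluated in time $O(N\sqrt t)$.

We first let every row choose, at query time, among $S$ alternatives.

**Lemma 3.** *Vectors $G[i,x,q]\in\mathbb F_2^D$, for $i\in[n]$, $x\in[S]$ and $q\in[B]$, can be preprocessed in time $O(nSB^2\log n)$ so that the following holds. Given $y_1,\dots,y_B\in\mathbb F_2^D$ and $x_1,\dots,x_n\in[S]$, all $nB$ values $\langle G[i,x_i,q],y_q\rangle$ can be computed in time $O(nB\sqrt t\log n)$.*

*Proof.* Let $\beta=\log B$ and $v=28E\beta$. Since $\beta/\log S=5E$ and $28/(5\mathrm e)>2$, Lemma 1(a) gives sets $A_1,\dots,A_S\subseteq[v]$ of size $\beta$ with pairwise intersections smaller than $\log S$. Note that $2^v=t^{280E^2}\le n$.

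Identify $[B]$ with $\{0,1\}^\beta$. Pad with zero rows until $n_0=S2^{v-\beta}$ divides $n$. This at most doubles $n$. Name each row by a triple $(c,p,z')$, where $c\in[n/n_0]$, $p\in[S]$, and $z'$ is a bit string indexed by $[v]\setminus A_p$. For $z\in\{0,1\}^v$, put
$$i_p(c,z)=(c,p,z|_{[v]\setminus A_p}),\qquad q_p(z)=z|_{A_p}.$$
Write $V[i,x,q]=\langle G[i,x,q],y_q\rangle$ and
$$H[c,z,x]=\sum_{p\in[S]}V[i_p(c,z),x,q_p(z)].$$
A row $i=(c,p,z')$ and an index $q$ determine a unique $z$ with $i_p(c,z)=i$ and $q_p(z)=q$. For this $z$,
$$V[i,x,q]=H[c,z,x]-\sum_{p'\ne p}V[i_{p'}(c,z),x,q_{p'}(z)].\tag{2}$$

For fixed $z$, the values $H[c,z,x]$ are $nS/n_0=nB/2^v\ge B$ linear forms in at most $S$ of the vectors $y_q$. We apply $(*)$ for each $z$ and obtain all of $H$ in time $O(nB\sqrt t)$.

Now fix $i=(c,p,z')$ and $x$, and let $q$ vary. The string $q_{p'}(z)$ is determined by $z'$ outside $A_p\cap A_{p'}$, so it takes at most $S$ values. Hence the $B$ sums subtracted in (2) are linear forms in at most $S^2$ of the vectors $y_q$. We preprocess these forms by $(*)$ for every pair $(i,x)$. At query time we evaluate them only for the $n$ pairs $(i,x_i)$, in total time $O(nB\sqrt t)$.

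The two families cost $O(nB^2)$ and $O(nSB^2)$ to preprocess. The factors $\log n$ cover index manipulation. ∎

**Lemma 4.** *Problem 1 can be solved with deterministic preprocessing time $O(n^2t^{33E}\log n)$. For every vector and every $\eta\in(0,1/2]$, a query takes expected time $O(n^2t^{-1/2}\log n\log(n/\eta))$ and is correct with probability at least $1-\eta$.*

*Proof.* As in Cairo, Farina and Rizzi (2016), replace each real $x$ by $(0,x)$ and $-\infty$ by $(-1,0)$, in the lexicographically ordered group $\mathbb Z\times\mathbb R$. A column that is maximizing after this change was maximizing before it, and differences are now defined.

Let $W=Bt\le n$ and $L=t^3$. Repeat a column until $W$ divides the number of columns, and cut the matrix into strips of $W$ columns. It suffices to find the row maxima in each strip. Divide a strip into $B$ groups of $t$ columns.

**Preprocessing.** Say that column $j$ *beats* column $p$ in row $i$ if
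$$\mathbf A[i,j]-\mathbf A[i,p]>\mathbf b[p]-\mathbf b[j].$$
For every pair $(p,j)$ of columns of the strip, sort the rows by the left-hand side. Cut the sorted list into $L$ consecutive slabs of at most $\lceil n/L\rceil$ rows. Let $\ell_{p,j}(i)$ be the slab containing row $i$.

Identify the columns of the strip with the field $\mathbb F_W$, and fix distinct $\omega_1,\dots,\omega_S\in\mathbb F_W$. A *seed* $(\alpha,\alpha')\in\mathbb F_W^2$ defines the pivots $p_x=\alpha+\alpha'\omega_x$. For each seed, build the structure of Lemma 3 on the following vectors. The $StL=D$ coordinates of $G[i,x,q]$ are indexed by triples $(x',j,\ell)$ with $j$ in group $q$. Such a coordinate equals $1$ exactly when $x'=x$ and $\ell=\ell_{p_x,j}(i)$.

Over all strips and seeds, the cost is $O((n/W)\cdot W^2\cdot nSB^2\log n)=O(n^2t^{30E+3}\log n)$.

**Query.** Each row keeps the best column examined so far.

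1. Choose a uniform seed. In each row $i$, examine all the pivots, and let $p_{x_i}$ be the best.
2. For each $x$ and $j$, find by binary search the first slab $\sigma_{x,j}$ containing a row in which $j$ beats $p_x$. Put $\sigma_{x,j}=L+1$ if there is none. Examine column $j$ in every row of that slab.
3. Repeat the following $\lceil\log(2n^2/\eta)\rceil$ times. Choose independent uniform bits $r_j$. Set $y_q[x,j,\ell]=r_j$ if $\ell>\sigma_{x,j}$, and $0$ otherwise. Compute all values $\langle G[i,x_i,q],y_q\rangle$ by Lemma 3.
4. Examine all of group $q$ in row $i$ if the corresponding value was ever $1$.

**Correctness.** Column $j$ beats $p_x$ in every row after slab $\sigma_{x,j}$, and in no row before it. Let $j$ be a maximizing column of row $i$ in the strip. If $j$ does not beat $p_{x_i}$, then that pivot is maximizing too. Otherwise, either step 2 examines $j$ in row $i$, or the row lies after slab $\sigma_{x_i,j}$. In the last case, the value computed in step 3 for the group of $j$ is a nonempty sum of independent uniform bits. It is zero in all repetitions with probability at most $\eta/(2n^2)$. A union bound over rows and strips proves the claim.

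**Time analysis.** Steps 1 and 2 cost $O(nS+SW(\log n+n/L))=O(nW\log n/t)$. Each repetition of step 3 costs $O(nW\log n/\sqrt t)$.

Step 4 examines a group only if it contains a column beating the best pivot of the row. The pivots are uniform and pairwise independent. By Chebyshev's inequality, they all miss the $r$ best columns of a row with probability at most $W/(Sr)$. Summing over $r$, the expected number of columns beating the best pivot is at most $(W/S)(1+\ln W)$. Step 4 therefore costs $O(nt(W/S)\log n)=O(nW\log n/t)$ in expectation.

Summing over the $O(n/W)$ strips completes the proof. ∎

## 5 An $n^{2-2^{-O(\log^*n)}}$ algorithm

A *form of shape $(a,\lambda)$* is an $a$-linear form over $\mathbb F_2$ in $a$ vectors of length $2^\lambda$, given by its $2^{a\lambda}$ coefficients. We show how to increase $a$ and decrease $\lambda$ while increasing $a\lambda$ by at most a constant factor.

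### Encoding one vector

Fix an integer $\lambda\ge2$ and $h=3^g$ with $g\ge1$ and $h\le\lambda/\log\lambda$. Set
$$d=2^\lambda,\qquad u=2^{32}\lambda,\qquad k=64u,\qquad Q=9h^6,\qquad\kappa=6h^6.$$
Since $2$ is a primitive root modulo every power of $3$, the cyclotomic polynomial $X^\kappa+X^{\kappa/2}+1$ is irreducible over $\mathbb F_2$. It defines a field $\mathbb F$ of order $2^\kappa$ containing $Q$ distinct $Q$-th roots of unity. Fix $4h$ distinct elements $\alpha_{r,\iota}\in\mathbb F$, indexed by $(r,\iota)\in[2h]\times\{0,1\}$.

Lemma 1(a), with $A=64$, gives sets $C_1,\dots,C_d\subseteq[k]$ of size $u$ with pairwise intersections smaller than $u/8$. Let $\Pi$ be given by Lemma 1(b) with $s=\lfloor u/h\rfloor$. When working with $C_j$, we index the positions of $\pi\in\Pi$ by the elements of $C_j$ in increasing order. For $j\in[d]$, $r\in[2h]$, $\pi\in\Pi$ and $x\in\{0,1\}^d$, define
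$$p_{j,r,\pi}(y)=\prod_{l\in C_j}\bigl(y_l-\alpha_{r,\pi(l)}\bigr),\qquad w^x_{r,\pi}(y)=\sum_{j\in[d]}x_j\,p_{j,r,\pi}(y).$$
The *encoding* $w^x(y)$ is the list of these $2h|\Pi|$ polynomials.

The next lemma recovers any bit from the encoding, up to an error whose exponents point in a direction of our choice.

**Lemma 5.** *Let $j\in[d]$ and $J\subseteq C_j$ with $|J|\ge3u/8$. There is an expression $\Gamma_{j,J}(y,w)$, a Laurent polynomial in $y$ and a polynomial of degree at most $h$ in $w$, with the following property. For every $x\in\{0,1\}^d$, each monomial $y^\Delta$ of $\Gamma_{j,J}(y,w^x(y))-x_j$ satisfies*

1. *$-4h\le\Delta_l\le0$ for $l\in J$, and $0\le\Delta_l\le4h$ for $l\notin J$;*
2. *$\sum_{l\in J}\Delta_l\le-hu/8$.*

*The expression can be constructed in time $2^{O(g\lambda)}$.*

*Proof.* Let $\mathrm{Maj}$ be the multilinear polynomial over $\mathbb F_2$ computing the majority of $h$ bits. For $b\in\{0,1\}$,
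$$\mathrm{Maj}(b+\xi_1,\dots,b+\xi_h)=b+(\text{monomials of degree}>h/2\text{ in }\xi).\tag{3}$$
Indeed, the coefficient of $\prod_{r\in K}\xi_r$ is the sum of the values of $\mathrm{Maj}$ on the $2^{|K|}$ Boolean points that equal $b$ outside $K$. If $0<|K|<h/2$, all these values equal $b$, and their sum is zero. Since $h$ is odd, (3) follows.

For $\nu\in[2h]\times\{0,1\}$, put $f_\nu(Y)=\prod_{\nu'\ne\nu}(Y-\alpha_{\nu'})$. These $4h$ polynomials form a basis of the polynomials of degree at most $4h-1$. Define $n_l=4h-1$ for $l\in J$ and $n_l=0$ otherwise. Expanding each $y_l^{n_l}$, for $l\in C_j$, in this basis gives scalars $c_{\vec\nu}$ with
$$1=y^{-n}\sum_{\vec\nu}c_{\vec\nu}f_{\vec\nu}(y),\qquad f_{\vec\nu}(y)=\prod_{l\in C_j}f_{\nu_l}(y_l).\tag{4}$$

Fix $\vec\nu$, and write $\nu_l=(r_l,\iota_l)$. Fewer than $h$ values $r$ occur more than $u/h$ times among the $r_l$. Choose a set $I$ of $h$ other values. For each $r\in I$, choose $\pi_r\in\Pi$ with $\pi_r(l)\ne\iota_l$ whenever $r_l=r$. Then $(r,\pi_r(l))\ne\nu_l$ for all $r\in I$ and $l\in C_j$. It follows that $\prod_{r\in I}p_{j,r,\pi_r}$ divides $f_{\vec\nu}$.

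With these choices, which depend on $\vec\nu$, define
$$\Gamma_{j,J}(y,w)=y^{-n}\sum_{\vec\nu}c_{\vec\nu}\,f_{\vec\nu}(y)\,\mathrm{Maj}\left(\Bigl(\frac{w_{r,\pi_r}}{p_{j,r,\pi_r}(y)}\Bigr)_{r\in I}\right).$$
The denominators cancel because $\mathrm{Maj}$ is multilinear. The expression can be expanded in time $h^{O(u)}=2^{O(g\lambda)}$.

Substitute $w=w^x(y)$. Each argument of $\mathrm{Maj}$ becomes
$$x_j+\sum_{j'\ne j}x_{j'}\,p_{j',r,\pi_r}/p_{j,r,\pi_r}.$$
By (3) and (4), the result is $x_j$ plus a linear combination of terms
$$y^{-n}\cdot f_{\vec\nu}\prod_{r\in K}\frac{p_{j_r,r,\pi_r}}{p_{j,r,\pi_r}},\qquad K\subseteq I,\quad|K|>h/2,\quad j_r\ne j.$$
The factor following $y^{-n}$ is a polynomial. For $l\notin C_j$, its degree in $y_l$ is at most $h$. For $l\in C_j$, its degree in $y_l$ is
$$4h-1-|\{r\in K:l\notin C_{j_r}\}|.$$
This proves property 1. It also gives
$$\sum_{l\in J}\Delta_l\le-\sum_{r\in K}|J\setminus C_{j_r}|\le-\frac h2\Bigl(\frac{3u}8-\frac u8\Bigr)=-\frac{hu}8.\qquad∎$$

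### Sharing the variables among several vectors

We now encode $g$ vectors with a single set of $k$ variables. Vector $i$ uses the scale $U_i=243^{\,i}$, for $0\le i<g$.

**Lemma 6.** *There are a set $R\subseteq\mathbb Z_Q^k$ with $|R|\ge(1-1/d)Q^k$, and sets $J(e,i,j)\subseteq C_j$ of size at least $3u/8$ for $e\in R$, with the following property. Let $e,e'\in R$, let $j_0,\dots,j_{g-1}\in[d]$, and let $x^0,\dots,x^{g-1}\in\{0,1\}^d$. Modulo $z_1^Q-1,\dots,z_k^Q-1$, the coefficient of $z^{e'}$ in*
$$z^e\prod_{i=0}^{g-1}\Gamma_{j_i,\,J(e,i,j_i)}\bigl(z^{U_i},\,w^{x^i}(z^{U_i})\bigr)\tag{5}$$
*equals $\prod_ix^i_{j_i}$ if $e'=e$, and $0$ otherwise. All these sets can be constructed in time $2^{O(g\lambda)}$.*

*Proof.* Let $M=3^7h$. Then $MU_{g-1}=Q$, so each $MU_i$ divides $Q$. For $s\in\mathbb Z_Q$, define its phase and its height at scale $i$ by
$$\theta_i(s)=\frac{s\bmod MU_i}{U_i}\in[0,M),\qquad\varphi_i(s)=\min\{\theta_i(s),\,M-\theta_i(s)\}.$$
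Adding an integer $s'$ to $s$ changes $\varphi_i(s)$ by at most $|s'|/U_i$. At scale $i$, call $s$

- *rising* if $4h\le\theta_i(s)\le M/2$;
- *falling* if $M/2<\theta_i(s)\le M-4h$;
- *low* otherwise.

Let $\mu_i$ be the mean of $\varphi_i$ over $\mathbb Z_Q$, and put $\Phi_{i,j}(e)=\sum_{l\in C_j}\varphi_i(e_l)$. Let $R$ consist of those $e$ for which, for every $i$ and $j$:

- at least $3u/8$ of the coordinates $e_l$, $l\in C_j$, are rising at scale $i$;
- at most $u/128$ of them are low at scale $i$;
- $|\Phi_{i,j}(e)-u\mu_i|<hu/32$.

Let $J(e,i,j)$ be the set of $l\in C_j$ for which $e_l$ is rising at scale $i$.

**Size of $R$.** A uniform element of $\mathbb Z_Q$ is rising with probability at least $1/2-4/3^7>7/16$. It is low with probability at most $8/3^7<1/256$. Its height lies in $[0,3^7h/2]$. By Hoeffding's inequality, a uniform $e$ violates the conditions for a given pair $(i,j)$ with probability at most $4\exp(-u/2^{30})=4\exp(-4\lambda)$. There are $gd\le d^2$ pairs, and $4d^2\exp(-4\lambda)\le1/d$.

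**Error terms.** By Lemma 5, expression (5) is $z^e\prod_ix^i_{j_i}$ plus monomials with exponents
$$e''=e+\sum_{i\in K}U_i\Delta^{(i)},\qquad\emptyset\ne K\subseteq\{0,\dots,g-1\}.$$
Here $\Delta^{(i)}$ has the two properties of Lemma 5 for the set $J(e,i,j_i)$. It suffices to show that $e''\notin R$.

Let $i=\max K$ and $j=j_i$. We track $\Phi_{i,j}$, first adding $U_i\Delta^{(i)}$ to $e$.

- The phase of a rising coordinate decreases by $|\Delta^{(i)}_l|\le4h$, and so does its height. These coordinates together lose at least $hu/8$.
- The phase of a falling coordinate increases by at most $4h$, so it does not pass $M$. Its height does not increase.
- A low coordinate gains at most $4h$ in height. These coordinates together gain at most $4h\cdot u/128=hu/32$.

The remaining terms of the sum move each coordinate by at most $4h\sum_{i'<i}U_{i'}\le4hU_i/242$. They increase $\Phi_{i,j}$ by less than $hu/32$. Altogether,
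$$\Phi_{i,j}(e'')\le\Phi_{i,j}(e)-hu/16<u\mu_i-hu/32,$$
and hence $e''\notin R$.

Finally, $Q^k=2^{O(g\lambda)}$, so the sets can be found by enumeration. ∎

### One round

**Lemma 7.** *There is an absolute constant $C\ge2$ with the following property. Let $h=3^g\le\lambda/\log\lambda$ with $1\le g\le a$, and let $\kappa=6h^6$. There are integers $a',\lambda',\rho,\tau$ satisfying*
$$ah\le a'\le2ah,\qquad\lambda'\le C\lambda/h,\qquad\rho\le\tau\le2^{Ca\lambda},\qquad\tau/\rho\le\exp(2a/2^\lambda),$$
*such that evaluating $\rho$ forms of shape $(a,\lambda)$ on one input reduces to $\tau$ subproblems. Each subproblem evaluates $\kappa$ forms of shape $(a',\lambda')$ on one input. Moreover:*

- *the new forms depend only on the old forms, and are computed in time $2^{O(a\lambda)}$;*
- *the new inputs depend only on the old input, and are computed in time $2^{O(a\lambda)}$;*
- *the old values are recovered from the new values in time $\tau\cdot(a\lambda)^{O(1)}$.*

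*Proof.* Let $s=\lceil a/g\rceil$. Add dummy all-ones vectors to reach $sg\le2a$ vectors, and multiply each form by the first coordinates of the dummies. Divide the vectors into $s$ bundles of $g$. Give each bundle its own $k$ variables.

Put $\rho=|R|^s$ and $\tau=Q^{ks}$. Then $\tau=2^{O(a\lambda)}$ and $\tau/\rho\le(1-1/d)^{-s}\le\exp(2a/d)$.

Index the given forms as $P_{\mathbf e}$, for $\mathbf e\in R^s$, with coefficients $P_{\mathbf e}[\mathbf j]$, for $\mathbf j\in[d]^{sg}$. Let $F_{\mathbf e,\mathbf j}(\mathbf z)$ be the product, over the bundles, of the corresponding expressions (5). Define
$$F(\mathbf z)=\sum_{\mathbf e\in R^s}\sum_{\mathbf j}P_{\mathbf e}[\mathbf j]\,F_{\mathbf e,\mathbf j}(\mathbf z).$$
The bundles use disjoint variables. By Lemma 6, when exponents are reduced modulo $Q$, the coefficient of $\mathbf z^{\mathbf e}$ in $F$ is the value of $P_{\mathbf e}$ on the input, for every $\mathbf e\in R^s$.

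These coefficients are determined by the values of $F$ at the $\tau$ points whose coordinates are $Q$-th roots of unity. Since $Q$ is odd, an inverse Fourier transform, applied one variable at a time, recovers them with $O(\tau ksQ)$ operations in $\mathbb F$. This takes time $\tau\cdot(a\lambda)^{O(1)}$.

Each of the $\tau$ points gives one subproblem. At a fixed point, the encoding of an input vector $x$ consists of $2h|\Pi|$ elements of $\mathbb F$. Let $x'$ list the constant $1$ and the $\kappa$ bits of each of these elements, padded to length $2^{\lambda'}$. Since $|\Pi|\le2^{u/h+1}u$ and $\log\lambda\le\lambda/h$, we may take
$$\lambda'\le u/h+O(\log u+\log h)=O(\lambda/h).$$

At the fixed point, each factor $\Gamma$ is a polynomial of degree at most $h$ in the encoding. It is therefore an $h$-linear form with coefficients in $\mathbb F$, evaluated at $(x',\dots,x')$. Consequently the value of $F$ is a form in $a'=sgh$ binary vectors of length $2^{\lambda'}$, whose coefficients lie in $\mathbb F$ and do not depend on the input. Writing these coefficients in a basis of $\mathbb F$ gives $\kappa$ forms over $\mathbb F_2$.

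All the arrays and sums involved have size $2^{O(a\lambda)}$, so the new forms and inputs can be computed directly within the stated bounds. ∎

### Putting everything together

**Theorem 1.** *Some function $E(D)=2^{O(\log^*D)}$ is admissible. That is, an $N\times D$ matrix over $\mathbb F_2$ can be preprocessed in time $O(ND^{E(D)})$ and then multiplied with any vector in time $O(ND^{1/20}+D^{E(D)})$, deterministically.*

*Proof.* Let $a_0$ be a constant with $3^{a_0}\ge2C$, and let $\lambda_0=\lceil\log D\rceil$. Using dummy vectors, regard the rows as forms of shape $(a_0,\lambda_0)$.

We will choose a threshold $\lambda^*$. It will exceed an absolute constant large enough that every $\lambda>\lambda^*$ satisfies
$$\lambda/\log\lambda\ge6C\qquad\text{and}\qquad3C\log(3C\log\lambda)\le\log\lambda.$$
While $\lambda_i>\lambda^*$, apply Lemma 7 with $h_i$ the largest power of $3$ not exceeding $\min\{3^{a_i},\lambda_i/\log\lambda_i\}$. This gives the next shape $(a_{i+1},\lambda_{i+1})$ and parameters $\rho_i,\tau_i,\kappa_i$.

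**Number of rounds.** We always have $h_i\ge2C$, so $a_i$ increases and $\lambda_i$ decreases.

If $h_i=3^{a_i}$, then $3^{a_i}\le\lambda_0$ and $a_{i+1}\ge3^{a_i}$. This happens $O(\log^*D)$ times. In every other round $h_i>\lambda_i/(3\log\lambda_i)$, so $\lambda_{i+1}\le3C\log\lambda_i$. Two such rounds replace $\lambda$ by at most $\log\lambda$.

The total number of rounds is therefore $\ell=O(\log^*D)$. Since $a_{i+1}\lambda_{i+1}\le2Ca_i\lambda_i$,
$$\Sigma:=\sum_{i=0}^{\ell}a_i\lambda_i\le2^{O(\log^*D)}\log D.$$
The constants in these two bounds do not depend on $\lambda^*$. We can thus choose $\lambda^*=O(\log^*D)$ with $2\Sigma/2^{\lambda^*}\le(\ln D)/40$. Then
$$\prod_{i<\ell}\frac{\tau_i}{\rho_i}\le D^{1/40},\qquad\prod_{i<\ell}\kappa_i\le6^\ell a_\ell^6=(\log D)^{O(1)}.\tag{6}$$

**Preprocessing.** Divide the rows into batches of $N_0=\prod_{i<\ell}\rho_i\le2^{C\Sigma}$ rows, padding the last batch. Apply Lemma 7 recursively to each batch.

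At depth $i$ there are $\prod_{i'<i}\tau_{i'}$ nodes. Each node holds $N_0\prod_{i'<i}(\kappa_{i'}/\rho_{i'})$ forms to be evaluated on a common input. For $i<\ell$, this number is a multiple of $\rho_i$, so we can apply the lemma to sets of $\rho_i$ forms. The new inputs do not depend on the forms, so all these applications share the same $\tau_i$ children.

At depth $\ell$ an input has
$$a_\ell2^{\lambda_\ell}\le\Sigma\,2^{\lambda^*}=2^{O(\log^*D)}\log D$$
bits. We tabulate every form at this depth on all possible inputs. The whole preprocessing takes time $N\cdot D^{2^{O(\log^*D)}}$.

**Query.** The inputs of the nodes are the same for all batches. We compute them once, in time $2^{O(\Sigma)}$, and pack each input at depth $\ell$ into a table address. For each batch, we look up the values at depth $\ell$ and recover the values at smaller depths by Lemma 7.

By (6), a batch has at most $N_0D^{1/40}(\log D)^{O(1)}$ forms at each depth. Recovery costs $\Sigma^{O(1)}=(\log D)^{O(1)}$ per form. A batch therefore takes time $O(N_0D^{1/20})$, and the query takes time $O(ND^{1/20})+2^{O(\Sigma)}$. ∎

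**Theorem 2.** *For every constant $\delta\in(0,1]$ there is $\gamma(n)=\delta\cdot2^{-O(\log^*n)}$ such that the following holds. Any $\mathbf A\in\mathbb R_*^{n\times n}$ can be preprocessed deterministically in time $O(n^{2+\delta})$. Afterwards, for any $\mathbf b\in\mathbb R_*^n$ and $\eta\in(0,1/2]$, the $(\max,+)$-product and maximizing columns can be computed in expected time*
$$O\bigl(n^{2-\gamma(n)}\log(1/\eta)\bigr),$$
*with error probability at most $\eta$. The vectors may depend on earlier answers.*

*Proof.* Take $E=E(n)$ from Theorem 1, and let $t$ be the largest power of two not exceeding $n^{\delta/(290E^2)}$. Since $E^2\log\log n=o(\log n)$, we have $t\ge2$ for all large $n$. Smaller matrices are handled directly.

Apply Lemma 4. Its preprocessing time is $O(n^{2+\delta})$. Moreover $t^{-1/2}\log^2n=O(n^{-\gamma})$ for $\gamma=\delta/(600E^2)$, which gives the query bound. The data structure is deterministic and each query uses fresh random bits, so the guarantees hold for adaptively chosen vectors. ∎

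Boolean matrix-vector multiplication is the special case with entries in $\{0,-\infty\}$. For decoding we obtain the following.

**Theorem 3.** *After $O(n^{2+\delta})$ preprocessing of a time-homogeneous HMM with $n$ states, the $s$-th observation can be processed online in expected time $O(n^{2-\gamma(n)}\log(ns))$. With probability at least $1-1/n$, all Viterbi scores and back pointers are exact at all times. In particular, the MAPD problem for $m$ observations is solved in expected time*
$$O\bigl(n^{2+\delta}+m\,n^{2-\gamma(n)}\log(mn)\bigr),\qquad\gamma(n)=\delta\cdot2^{-O(\log^*n)}.$$

*Proof.* Combine Lemma 2 with Theorem 2, using $\eta=1/(2ns^2)$ at step $s$. These error probabilities sum to less than $1/n$. ∎

## 6 Conclusion and future works

We have shown that a Viterbi step can be accelerated by a factor $n^{2^{-O(\log^*n)}}$, with no assumption beyond time-homogeneity and no knowledge of future observations. The following questions are not settled here.

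- **A constant exponent.** By Lemma 4, a bounded admissible function would give truly subquadratic online decoding with polynomial preprocessing. Our only unbounded loss is the number of rounds in Theorem 1, each of which costs a constant factor.
- **Derandomization.** Theorem 1 and Lemma 3 are deterministic. Randomness enters only through the pivots and parity tests of Lemma 4.
- **Memory.** Our tables take $O(n^{2+\delta})$ space. Is a comparable saving possible with $O(n^2)$ words?
- **Practicality.** We made no attempt to reduce the constants in Lemmas 5 and 6. Is some version of them useful at realistic model sizes?
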